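# Resolution limits of sequential horizontal visibility graph motifs for smooth positive Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential motifs of the horizontal visibility graph (HVG) are used to tell dynamical processes apart and to test for randomness. We determine how far this method can be pushed for stationary first-order Markov chains whose transition density, after rescaling to a uniform marginal, is bounded away from zero and has $s\ge1$ bounded continuous derivatives. In the worst case over this class, the motif profile of size $n$ determines the density up to an error of exact order $n^{-s}$. The entire graph of $N$ data determines it at the minimax rate $(\log N)^{-s}$. Detecting every departure of size $\varepsilon$ from white noise takes $\exp[\Theta(\varepsilon^{-1/s})]$ data. The loss is specific to the graph. For each $d$ we construct a chain in the class that no HVG statistic separates from white noise with fewer than $2^{d-1}$ data, although ordinal patterns of length three do so with $O(d^{8s+2})$ data.

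## I. Introduction

Visibility algorithms [1,2] turn a time series into a graph, so that the tools of network science can be applied to dynamics. The horizontal version is especially tractable. Its statistics are the same for all i.i.d. series with a continuous distribution [2], and for Markov processes they can be written as explicit integrals [3]. Iacovacci and Lacasa [4] introduced sequential motifs, the subgraphs spanned by $n$ consecutive nodes. They computed motif frequencies for Markov dynamics, showed that $n=4$ separates several standard processes on short series, and proposed a randomness test. They also noted that motifs group ordinal patterns [5] into classes, and asked whether the two kinds of analysis might be equivalent.

Later work extended motifs to natural visibility graphs [6] and examined what the HVG retains. For distinct data the graph is determined by its degree sequence [7,8]. It is a weak dual of a merge tree of the series [9], and its block entropies have been compared numerically with the Lyapunov exponent of the logistic map [10]. These results do not say how accurately a process can be recovered from its graph, or how much is gained by using larger motifs.

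Here we answer both questions, up to constants, for stationary Markov chains with a smooth transition density bounded away from zero (the class is defined in Section II). The lower bounds hold for every statistic of the graph, and motif frequencies attain them. The optimal error decays as a power of $\log N$, whereas it decays as a power of $N$ when the series itself is observed [11]. To our knowledge, neither bound was previously known.

The reason for the logarithm is that edge lengths reveal the heights of the data through their moments. Logarithmic rates are known for the Hausdorff moment problem [12,13] and for the Calderón problem [14,15]. Our lower bound uses the standard devices of moment matching [16] and two-point comparison [17]. The upper bound needs more than a moment inversion, for three reasons. The moments are taken in an unknown coordinate, they are contaminated by subleading eigenvalues, and an edge does not show which of its endpoints is the lower one.

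The paper is organised as follows. Section II fixes the definitions. In Section III we construct chains that imitate white noise, and then build combinations of motifs that locate the height of a datum. In Section IV we use these to recover a chain from an approximate motif profile. Section V gives the optimal rates for finite series, and Section VI concludes. Two technical lemmas are proved in the appendices.

## II. Visibility graphs, motifs and Markov chains

The HVG of a series $x_1,\dots,x_N$ is the labelled graph $G_N$ in which nodes $i<j$ are linked when
$$x_k<\min(x_i,x_j)\quad\text{for all } i<k<j .$$
The subgraph spanned by consecutive nodes is the HVG of the corresponding data.

**Definition** *(motif profile [4]).* The profile $\mathbf Z^n$ of a stationary process is the probability distribution of $G_n$. The empirical profile $\widehat{\mathbf Z}^n$ lists the relative frequencies of the motifs in the $N-n+1$ windows of $n$ consecutive nodes of $G_N$.

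**Definition** *(the class $\mathcal K$).* Fix an integer $s\ge1$ and a number $B>1$. Let $\|g\|_{C^s}$ be the largest supremum norm of a partial derivative of $g$ of order $0,\dots,s$. The class $\mathcal K$ consists of the functions $K\in C^s([0,1]^2)$ such that
$$K\ge 1/B,\qquad \|K\|_{C^s}\le B,\qquad \int_0^1K(x,y)\,dy=\int_0^1K(y,x)\,dy=1\quad\text{for all }x .$$
Each $K$ is the transition density of a stationary Markov chain $(x_t)_{t\in\mathbb Z}$ with uniform marginal. We write $\mathbf Z^n(K)$ for its profile.

We record some facts and conventions.

- The uniform marginal is only a normalisation, since an increasing rescaling of the data leaves the HVG unchanged. White noise is $K=1$.
- The time-reversed chain has transition density $K(y,x)$, which is again in $\mathcal K$.
- Ties have probability zero. The number of $n$-node HVGs without ties is the $(n-1)$-th Catalan number [8, Theorem 1.2], which is at most $4^n$.
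- The letters $c,C$ denote positive constants that depend only on $s$ and $B$ and may change from line to line. The same holds for constants implied by $O(\cdot)$ and for the meaning of "large". We call a function $g$ *regular* if $g\ge c$ and $\|g\|_{C^s}\le C$.
- Since $K\ge1/B$, the law of $x_j$ given $x_0$ is within $(1-1/B)^j$ of uniform in total variation. Summing covariances, the empirical frequency of any event that involves $n\le N/2$ consecutive data satisfies
$$\operatorname{Var}(\text{frequency})\le Cn/N. \tag{1}$$

## III. Theory

### A. Markov chains that imitate white noise

The HVG never compares two low data that are separated by a high one. A perturbation of the low data can therefore be seen only inside a single run of low data, and long runs are rare.

**Lemma 1.** Let $0<b<1$. Consider two Markov chains on $[0,1]$, with initial densities $\pi,\pi^\circ$ and transition densities $P,P^\circ$. Suppose that

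- $P(x,\cdot)=P^\circ(x,\cdot)=1$ for $x<b$;
- the function $\pi-\pi^\circ$ and all the functions $P(x,\cdot)-P^\circ(x,\cdot)$ vanish on $[b,1]$ and are orthogonal to the polynomials of degree at most $d$.

Then the two laws of $G_N$ coincide for $N\le d+1$. For every $N$, their total variation distance is at most $Nb^{d+1}$.

**Proof.** Call a datum low if it is below $b$, and high otherwise. The graph is determined by the positions and values of the high data, together with the relative order inside each maximal run of low data.

Fix this information. The joint density depends on a low run $z_1,\dots,z_k$ only through the factor $P(x,z_1)$, where $x$ is the preceding high datum, or through $\pi(z_1)$ for an initial run. All other factors are common to both chains. Integrating $z_2,\dots,z_k$ over the prescribed order gives
$$\frac{z_1^{\,i}\,(b-z_1)^{k-1-i}}{i!\,(k-1-i)!},$$
where $i$ is the number of them that lie below $z_1$. This polynomial has degree $k-1$. The integral over $z_1$ is thus the same for both chains when $k\le d+1$.

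Consequently, every event defined by $G_N$ has the same probability under both chains once it is intersected with the event that no low run is longer than $d+1$. A low datum is followed by a low one with probability $b$. Under either chain, a longer run therefore occurs with probability at most $Nb^{d+1}$. ∎

**Theorem 1.** For every integer $d\ge1$ there is an infinitely differentiable $K_d\in\mathcal K$ with the following properties.

1. $\|K_d-1\|_\infty\ge\|K_d-1\|_{L^1}\ge c\,d^{-s}$.
2. $\mathbf Z^n(K_d)=\mathbf Z^n(1)$ for all $n\le d$.
3. For every $N$, the laws of $G_N$ under $K_d$ and under white noise are within $N2^{-d}$ in total variation.
4. Under $K_d$, $\ \mathbb P(x_0<x_2)\ge\frac12+c\,d^{-4s-1}$.

**Proof.** Divide $(0,1/4)$ into $2d+2$ equal intervals. In the $i$-th interval place a horizontally rescaled copy $\varphi_i$ of a fixed nonzero smooth bump. Consider the vectors $t\in[-1,1]^{2d+2}$ for which $\sum t_i\varphi_i$ is orthogonal to $1,y,\dots,y^d$. They form a nonempty polytope cut from the cube by $d+1$ equations. At a vertex of this polytope, at least $d+1$ coordinates equal $\pm1$. Take such a vertex and, for a small constant $\varepsilon_0$, put
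$$\varphi=\varepsilon_0d^{-s}\sum_i t_i\varphi_i,\qquad \varphi_+(y)=\varphi(y-\tfrac14),\qquad \dot\varphi=\varphi'/d .$$
All three functions are orthogonal to the polynomials of degree at most $d$, and their $C^s$ norms are at most $C\varepsilon_0$.

Let $\eta$ be a fixed smooth probability density supported in $(1/2,1)$, and define
$$P(x,y)=1+\eta(x)\,[\varphi(y)+\varphi_+(y)]+\varphi_+(x)\,\dot\varphi(y). \tag{2}$$
For small $\varepsilon_0$ this is a transition density. Put
$$\gamma=\int\varphi^2,\qquad \pi_0=1+\varphi+\varphi_+,\qquad \pi=\pi_0+\gamma\dot\varphi .$$
Since $\int\pi\eta=1$ and $\int\pi\varphi_+=\gamma$, the density $\pi$ is stationary.

Let $F$ be its distribution function. The chain $F(x_t)$ has a uniform marginal and the same graph. Its transition density is given by $K_d(F(x),F(y))=P(x,y)/\pi(y)$, so $\|K_d-1\|_{C^s}\le C\varepsilon_0$. We can therefore fix $\varepsilon_0$, independently of $d$, so that $K_d\in\mathcal K$. By the choice of the vertex, $\int|\varphi|\ge cd^{-s}$ and $\gamma\ge cd^{-2s}$.

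For property 1, keep only the region $x<1/4<y<1/2$ in the integral:
$$\|K_d-1\|_{L^1}=\iint\pi(x)\,|P(x,y)-\pi(y)|\,dx\,dy\ \ge\ \tfrac14\int|\varphi| .$$

For properties 2 and 3, introduce the chain with initial density $1+\varphi_+$ and transition density $1+\eta(x)\varphi_+(y)$. Lemma 1 with $b=1/4$ compares it with (2), and Lemma 1 with $b=1/2$ compares it with white noise. The total distance is at most $N(4^{-d-1}+2^{-d-1})\le N2^{-d}$.

For property 4, the two-step density of (2) from $x$ to $z$ is $\pi_0(z)+\gamma\eta(x)\dot\varphi(z)$. Its last term vanishes when $x<z$. Hence
$$\mathbb P(x_0<x_2)=\iint_{x<z}[\pi_0(x)+\gamma\dot\varphi(x)]\,\pi_0(z)\,dx\,dz=\frac12+\frac\gamma d\int\varphi\,\pi_0=\frac12+\frac{\gamma^2}{d}.\qquad∎$$

**Comparison with ordinal patterns.** Suppose we wish to separate $K_d$ from white noise with both error probabilities at most $1/4$. By property 3, any test based on the HVG needs $N\ge2^{d-1}$. By property 4, eq. (1) and Chebyshev's inequality, counting how often $x_t<x_{t+2}$ succeeds with $N=O(d^{8s+2})$. Ordinal patterns of length three can thus be exponentially more efficient than HVG motifs of all sizes together. In this statistical sense the equivalence asked about in [4] fails.

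### B. Edge lengths as moments

The rest of this section prepares the converse of Theorem 1. For $0\le m\le1$, put $q_0(y,x;m)=K(y,x)$ and
$$q_k(y,x;m)=\int_{[0,m]^k}K(y,z_1)K(z_1,z_2)\cdots K(z_k,x)\,dz_1\cdots dz_k .$$
Then
$$W_k(y,x)=q_k\big(y,x;\min(x,y)\big)$$
is the density of $(x_0,x_{k+1})$ on the event that these two nodes are linked. Integrals of this kind underlie the expansion in [3]. Note that $0\le W_k\le B$.

For white noise, $W_k=\min(x,y)^k$. In general a similar formula holds in a different coordinate, with a remainder. Define
$$\theta=1-B^{-4},\qquad C_0=4B^3,\qquad \Psi(a)=\min(\theta a,\,C_0a^2).$$

**Lemma 2.** For every $K\in\mathcal K$ there are an increasing bijection $\rho$ of $[0,1]$ with regular derivative, and a regular function $\alpha$ on $[0,1]^3$, such that
$$\big|q_k(y,x;m)-\alpha(y,x;m)\,\rho(m)^k\big|\le C\,\Psi(\rho(m))^k\qquad(k\ge0). \tag{3}$$

The proof is in Appendix I. We call $\rho(x)$ the *level* of a datum $x$. Since $\rho=\lim_k q_k^{1/k}$, the reversed chain has the same levels. The remainder in (3) from high levels can exceed the main term from low levels, so it cannot simply be neglected.

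### C. Filters

For a real polynomial $p(z)=\sum p_kz^k$, put $W[p]=\sum p_kW_k$. Define the *cost* of $p$ as
$$\ell(p)=\max\Big(1+\deg p,\ \log\sum|p_k|\Big).$$
We look for polynomials of small cost that select one level.

Fix $\delta\in(0,1/4)$ so small that, with $\zeta=(1-\delta)/(1+\delta)$,
$$(1+\delta)\,\theta\le(1-2\delta)\,\zeta^2. \tag{4}$$
For $0<b\le1$, let $I_b=\big((1-\delta)b,(1+\delta)b\big)\cap[0,1]$.

**Definition** *(filter).* For $R\ge1$, an $(R,b)$-filter is an entire function $\Phi$, real on the real axis, such that

- $|\Phi(z)|\le\exp\big[C_1R\,(1+\sqrt{|z|/b}\,)\big]$ for all complex $z$;
- $|\Phi|\le e^{-R}$ on the disc $|z|\le(1-\delta)b$ and on $[0,1]\setminus I_b$.

Here $C_1$ is a constant large enough for Lemma 4 below. We write $\bar\Phi$ for the function equal to $\Phi$ on $I_b$ and to zero elsewhere.

**Lemma 3.** Let $\Phi$ be an $(R,b)$-filter. Let $b\le a\le1$ satisfy $\Psi(a)\le(1-2\delta)b$. There is a polynomial $p$, independent of $K$, with
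$$\ell(p)\le C_2R\sqrt{a/b}\,\log(e/a)$$
for a constant $C_2\ge1$, such that
$$W[p](y,x)=\alpha(y,x;m)\,\bar\Phi(\rho(m))+O(e^{-R}) \tag{5}$$
whenever $m=\min(x,y)$ has level at most $a$.

**Proof.** Write $\Phi=\sum\Phi_kz^k$ and $M=3C_1R\sqrt{a/b}$. Cauchy's estimate on the circle $|z|=ea$ gives $|\Phi_k|\le e^M(ea)^{-k}$. Let $p$ be the Taylor polynomial of degree $D=\lceil M+R\rceil$. Then $\sum|p_k|\le2e^Ma^{-D}$, which bounds the cost. Also $|p-\Phi|\le e^{-R}$ on $[0,a]$, and so $|p-\bar\Phi|\le2e^{-R}$ there.

Cauchy's estimate on the circle $|z|=(1-\delta)b$ gives
$$\sum_k|p_k|\,\Psi(a)^k\le e^{-R}\sum_k\Big(\frac{1-2\delta}{1-\delta}\Big)^k\le Ce^{-R}.$$
Now (5) follows from (3). ∎

The next lemma supplies the filters we need. It is proved in Appendix II.

**Lemma 4.** Let $d$ be a large integer and let $U=[1-d^{-3/2},1]$.

(a) For $R\ge d^{1/3}$ and $0<b\le1$, there is an $(R,b)$-filter with $0\le\Phi\le1$ on $[0,1]$ and $\Phi\ge c$ on $[b-b/R,\,b]$.

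(b) There is a $(d,1)$-filter with $0\le\Phi\le1$ on $[0,1]$, with $\Phi\le e^{-d^{1/4}}$ on $[0,1]\setminus U$, and with $\Phi\ge c$ on $[1-d^{-2},1]$.

(c) For $1/d\le u\le1$, there are three $(u^{2/3}d,\,u)$-filters $\omega$, $\chi$ and $\Gamma=\omega\chi$. Each of them satisfies
$$\int|\bar\Phi|\le C,\qquad |\bar\Phi|\le Cd^2,\qquad |\bar\Phi|\le Cd^{-s}\ \text{ on }U .$$
Moreover, for every $g\in C^s[0,1]$,
$$\Big|\int_0^1\bar\Gamma(z)g(z)\,dz-g(u)\Big|\le Cd^{-s}\|g\|_{C^s}. \tag{6}$$

### D. Locating a datum with motifs

**Definition** *(probe).* A probe of cost at most $\ell$ is a real function $X$ of the HVG of $x_{-j},\dots,x_0$, with $j\le\ell$ and $|X|\le e^\ell$. Its *response* is $f(x)=\mathbb E[X\mid x_0=x]$. We write $X(t)$ for the same function evaluated on the data that end at time $t$.

A polynomial $p$ turns a probe $X$ into the probe
$$\sum_kp_k\,\mathbf 1\{\text{nodes }-k-1\text{ and }0\text{ are linked}\}\;X(-k-1).$$
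The cost grows by at most $\ell(p)$. By the Markov property and the uniform marginal, the new response is
$$(fW[p])(x)=\int_0^1f(y)\,W[p](y,x)\,dy .$$

Starting from $X=1$ and iterating, we obtain weighted counts of the paths that end at node $0$. We choose the weights so that, up to a small error, the path descends through prescribed levels. Each node of the path then removes the high levels that would contaminate the next edge. It also fixes which end of that edge is the lower one.

**Proposition 1.** Let $d$ be large and $1/d\le u\le1$. For each filter $\Phi\in\{\omega,\chi,\Gamma\}$ of Lemma 4(c), there is a probe $X^u_\Phi$ of cost at most $Cd$, independent of $K$. For every $K\in\mathcal K$ its response is, uniformly in $x$,
$$\mu\,\big[\beta(x)\,\bar\Phi(\rho(x))+O(d^{-s})\big]. \tag{7}$$
Here $\mu\ge e^{-d}$ and $\beta$ is regular. Both may depend on $K$, $u$ and $d$, but not on $\Phi$.

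**Proof.** We first treat the case $u\le\zeta$.

*Levels.* Put $\Lambda(b)=\min(\zeta^2b,\,8C_0b^2)$. We choose $1=b_0>b_1>\dots>b_J=u$ with
$$\Lambda(b_{j-1})\le b_j\le\zeta b_{j-1},\qquad J\le C+C\log\log(e/u).$$
To see that this is possible, note that the levels reachable in $J$ steps fill the interval $[\Lambda^J(1),\zeta^J]$, where $\Lambda^J$ is the $J$-th iterate. Take the least $J$ with $\Lambda^J(1)\le u$. If $J=1$, then $u\le\zeta^J$ by assumption. If $J\ge2$, then $u<\Lambda^{J-1}(1)\le\zeta^{2J-2}\le\zeta^J$. The bound on $J$ holds because, after boundedly many steps, the iterates decrease doubly exponentially.

Put $a_0=1$ and $a_j=\min(1,(1+\delta)b_{j-1})$. By (4) and the definition of $\Lambda$, we have $\Psi(a_j)\le(1-2\delta)b_j$ for all $j$.

*Cost.* Define, backwards in $j$,
$$R_J=u^{2/3}d\ge d^{1/3},\qquad R_{j-1}=4C_2R_j\sqrt{b_{j-1}/b_j}\,\log(e/u).$$
For $j<J$, let $\Phi_j$ be the $(R_j,b_j)$-filter of Lemma 4(a), and let $\Phi_J=\Phi$. Lemma 3 with $a=a_j$ gives polynomials $p^{(j)}$, with costs $\ell_j$. Let $X_\Phi^u$ be the probe obtained from $X=1$ by applying $p^{(0)},\dots,p^{(J)}$ in turn.

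For $j\ge1$, both $\ell_j$ and $R_j$ are at most $R_{j-1}/2$, so
$$\ell_j+R_j\le R_{j-1}. \tag{8}$$
The total cost is therefore at most $(C_2+1)R_0$. Furthermore
$$R_0=[4C_2\log(e/u)]^J\,u^{1/6}\,d\le Cd,$$
because the logarithm of the first factor is $O\big((1+\log\log(e/u))^2\big)$.

*Response.* Let $f_j$ be the response after $p^{(j)}$ has been applied. With $m=\min(x,y)$, define
$$w_0(x)=\int_0^1\alpha(y,x;m)\,\bar\Phi_0(\rho(m))\,dy,\qquad w_j(x)=\bar\Phi_j(\rho(x))\int_0^1w_{j-1}(y)\,\alpha(y,x;x)\,dy .$$
For $j<J$, the function $w_j$ is nonnegative and vanishes unless $\rho(x)\in I_{b_j}$. Let $\mu_j$ be its integral. Lemmas 2 and 4(a) give $\mu_0\ge c/R_0^2$ and $\mu_j\ge c\,\mu_{j-1}b_j/R_j$. Since $\alpha$ is also bounded above,
$$(c/d^2)^{j+1}\le\mu_j\le C^{j+1}\qquad(j<J).$$

Suppose that $\rho(y)\in I_{b_{j-1}}$. Then $\rho(m)\le a_j$ for all $x$, so (5) applies. Also $\rho(y)>(1+\delta)b_j$, so both $\bar\Phi_j(\rho(m))$ and $\bar\Phi_j(\rho(x))$ vanish when $x>y$. Thus, for all $x$,
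$$W[p^{(j)}](y,x)=\alpha(y,x;x)\,\bar\Phi_j(\rho(x))+O(e^{-R_j}).$$
The errors $\Delta_j=\|f_j-w_j\|_\infty$ therefore satisfy
$$\Delta_0\le Ce^{-R_0},\qquad \Delta_j\le Be^{\ell_j}\Delta_{j-1}+C\mu_{j-1}e^{-R_j}.$$
By (8) and induction, $\Delta_j\le C^{j+1}e^{-R_j}$.

Now put
$$\mu=\mu_{J-1},\qquad \beta(x)=\mu^{-1}\int_0^1 w_{J-1}(y)\,\alpha(y,x;x)\,dy,$$
so that $w_J=\mu\,\beta\,\bar\Phi(\rho)$. The function $\beta$ is an average of regular functions, so it is regular. Since $J=O(\log\log d)$, we have $\mu\ge e^{-C\log^2d}$ and $\Delta_J/\mu\le\exp(C\log^2d-d^{1/3})$. This proves (7) for large $d$.

*The case $u>\zeta$.* Let $\Phi_0$ be the filter of Lemma 4(b). Apply Lemma 3 with $a=1$ to $\Phi_0$ and to $\Phi$, as (4) permits. This gives polynomials $p^{(0)}$ and $p^{(1)}$ of cost $O(d)$, which we apply in turn to $X=1$. The first response is $w_0+O(e^{-d^{1/4}})$, where now
$$w_0(x)=\int_0^1\alpha(y,x;m)\,\Phi_0(\rho(m))\,\mathbf 1\{\rho(m)\in U\}\,dy .$$
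This function is nonnegative, vanishes unless $\rho(x)\in U$, and has integral $\mu\ge cd^{-4}$.

By (5), $|W[p^{(1)}]|\le Cd^2$ everywhere. The error in the first response thus contributes $O(d^2e^{-d^{1/4}})=O(\mu d^{-s})$ to the second. Finally, for $\rho(y)\in U$ we have
$$W[p^{(1)}](y,x)=\alpha(y,x;x)\,\bar\Phi(\rho(x))+O(d^{-s}).$$
For $x\le y$ this is (5). For $x>y$ it follows from (5) because both levels lie in $U$, where $|\bar\Phi|\le Cd^{-s}$. Integrating against $w_0$ gives (7), with $\beta(x)=\mu^{-1}\int w_0(y)\alpha(y,x;x)\,dy$. ∎

## IV. Robustness of the reconstruction

We can now recover the chain from its profile, even when the profile is known only approximately.

**Theorem 2.** For all $n\ge1$ and all $K,K^\circ\in\mathcal K$,
$$\|\mathbf Z^n(K)-\mathbf Z^n(K^\circ)\|_1\le e^{-n}\quad\Longrightarrow\quad\|K-K^\circ\|_\infty\le Cn^{-s}.$$

By Theorem 1, the order $n^{-s}$ cannot be improved even when the two profiles are equal.

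**Proof.** We may assume that $n$ is large. Let $C_3d$ bound the costs in Proposition 1, with $C_3\ge1$, and take $d=\lfloor n/(8C_3)\rfloor$.

Let $Y^v_\Phi(t)$ be the mirror image of $X^v_\Phi$, evaluated on the data that start at time $t$. Proposition 1 for the reversed chain shows that its response has the form (7), with the same $\rho$ and with some $\tilde\mu,\tilde\beta$. For $u,v\in[1/d,1]$, consider
$$E_1=\mathbb E\,X^u_\Gamma(0),\qquad E_2=\mathbb E\,Y^v_\Gamma(0),\qquad E_3=\mathbb E\big[X^u_\Gamma(0)\,Y^v_\Gamma(1)\big].$$
When $v=u$, consider also $E_4=\mathbb E\big[X^u_\chi(0)\,Y^u_\omega(0)\big]$. By the Markov property, $E_3$ is the integral of the two responses against $K(x,y)$, and $E_4$ is the integral of the product of the two responses.

Let $\xi=\rho^{-1}$, and put $A=(\beta\circ\xi)\,\xi'$ and $\tilde A=(\tilde\beta\circ\xi)\,\xi'$. These two functions and $\xi'$ are regular. Substitute (7), change variables to levels, and apply (6) in each variable. Since $\bar\chi\bar\omega=\bar\Gamma$ and all three truncated filters have bounded $L^1$ norms, we get
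$$\begin{aligned}
E_1&=\mu\,[A(u)+O(d^{-s})],\\
E_2&=\tilde\mu\,[\tilde A(v)+O(d^{-s})],\\
E_3&=\mu\tilde\mu\,[A(u)\,K(\xi(u),\xi(v))\,\tilde A(v)+O(d^{-s})],\\
E_4&=\mu\tilde\mu\,[A(u)\,\tilde A(u)/\xi'(u)+O(d^{-s})].
\end{aligned}$$
The unknown amplitudes cancel in the ratios:
$$\frac{E_3}{E_1E_2}=K(\xi(u),\xi(v))+O(d^{-s}),\qquad \frac{E_1E_2}{E_4}\bigg|_{v=u}=\xi'(u)+O(d^{-s}). \tag{9}$$

Each $E_i$ is the expectation of a function of a motif with at most $2C_3d+2\le n$ nodes. That function does not depend on $K$ and is bounded by $e^{n/4}$. Moreover $E_i\ge ce^{-2d}\ge ce^{-n/4}$. Under the hypothesis, the values of $E_i$ for $K$ and $K^\circ$ thus agree up to a factor $1+O(e^{-n/2})$.

Let $\xi^\circ$ be the inverse level function of $K^\circ$. The second relation in (9) shows that the derivatives of $\xi$ and $\xi^\circ$ differ by $O(d^{-s})$ on $[1/d,1]$. Since $\xi(1)=\xi^\circ(1)=1$, so do the functions themselves. The first relation and the Lipschitz bound on $K^\circ$ then give
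$$|K-K^\circ|\le Cd^{-s}\quad\text{on }[h,1]^2,\qquad h=\xi(1/d)\le C/d .$$

It remains to reach the boundary. For $g=K-K^\circ$, the bound on the $s$-th derivatives gives
$$\sum_{i=0}^s(-1)^i\binom si\,g(x+ih,y)=O(h^s).$$
If $x<h\le y$, every term with $i\ge1$ is $O(d^{-s})$, and hence so is $g(x,y)$. The same argument in the second variable covers $y<h$. ∎

Letting $n\to\infty$ shows that the motif profiles determine $K$ within $\mathcal K$. In particular, white noise is the only chain in $\mathcal K$ that has the universal i.i.d. profile of [4] at every size.

## V. Finite series

We now allow any procedure that sees only the labelled graph $G_N$.

**Theorem 3.** (a) For $N\ge2$,
$$c\,(\log N)^{-s}\le\inf_{\widehat K}\ \sup_{K\in\mathcal K}\ \mathbb E\,\|\widehat K(G_N)-K\|_\infty\le C\,(\log N)^{-s}.$$
The same bounds hold for every $L^p$ norm with $p\ge1$.

(b) Let $N(\varepsilon)$ be the least $N$ for which some test based on $G_N$ separates white noise from all $K\in\mathcal K$ with $\|K-1\|_\infty\ge\varepsilon$, with both error probabilities at most $1/4$. For all sufficiently small $\varepsilon>0$,
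$$c\,\varepsilon^{-1/s}\le\log N(\varepsilon)\le C\,\varepsilon^{-1/s}.$$

Both upper bounds are attained using only an empirical motif profile of size $O(\log N)$.

**Proof.** For the upper bounds we may assume that $N$ is large. Put $n=\lfloor(\log N)/10\rfloor$. By (1), the bound on the number of motifs and Markov's inequality,
$$\mathbb P\Big(\|\widehat{\mathbf Z}^n-\mathbf Z^n(K)\|_1>\tfrac12e^{-n}\Big)\le C(4e)^n\sqrt{n/N}\le CN^{-1/4}. \tag{10}$$
Let $\widehat K$ be any element of $\mathcal K$ whose profile is within $\frac12e^{-n}$ of $\widehat{\mathbf Z}^n$, and let $\widehat K=1$ if there is none. Outside the event in (10), Theorem 2 gives $\|\widehat K-K\|_\infty\le Cn^{-s}$. On that event the error is at most $B$. This proves the upper bound in (a).

For (b), reject white noise when $\|\widehat{\mathbf Z}^n-\mathbf Z^n(1)\|_1>\frac12e^{-n}$. If $\varepsilon>Cn^{-s}$, Theorem 2 shows that every alternative has a profile farther than $e^{-n}$ from $\mathbf Z^n(1)$. Both error probabilities are then bounded by (10).

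For the lower bounds take $d=\lceil\log_2(4N)\rceil$. By Theorem 1, the laws of $G_N$ under $K_d$ and under white noise have a common part of mass at least $3/4$. By the triangle inequality, the two risks of any estimator add up to at least $\frac34\|K_d-1\|_{L^1}\ge cd^{-s}$. This proves the lower bound in (a). Likewise, the two error probabilities of any test add up to at least $3/4$. A test as in (b) can therefore exist only if $cd^{-s}<\varepsilon$, which gives the lower bound on $N(\varepsilon)$. ∎

## VI. Conclusions

For the Markov chains in $\mathcal K$, sequential HVG motifs identify the process, and their frequencies achieve the same worst-case rate as the whole graph. Motifs of size $n$ resolve the transition density to order $n^{-s}$, and a series of length $N$ supports sizes of order $\log N$. No other feature of the HVG can improve the resulting rate $(\log N)^{-s}$.

The lower bounds are worst-case statements, so they are compatible with the good performance of small motifs on the examples in [4]. They carry over to any class of processes that contains $\mathcal K$. The upper bounds use positivity and smoothness. They do not cover deterministic maps, or the Gaussian AR(1) process, whose rescaled transition density is unbounded. We have not optimised the constants or the running time of the estimator.

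It remains open whether the natural visibility graph, or the pair of HVGs of a series and of its negative, allows a polynomial rate.

## Appendix I: proof of Lemma 2

For $0\le m\le1$, define an operator on $C[0,1]$ by
$$(Lg)(t)=\int_0^1K(mt,mt')\,g(t')\,dt' .$$
Let $\kappa$ be the ratio of the minimum to the maximum of $K$ on $[0,m]^2$. Then $\kappa\ge B^{-2}$ and $1-\kappa\le2B^2m$.

By Jentzsch's theorem, an operator with a continuous, strictly positive kernel has an eigenvalue $\lambda>0$ with a strictly positive continuous eigenfunction $r$. Normalise $\max r=1$. The eigenvalue equation shows that $\lambda$ lies between the minimum and the maximum of the kernel, and that $\min r\ge\kappa$. Put $\rho(m)=m\lambda$.

*The remainder.* The Markov density $K(mt,mt')\,r(t')/(\lambda r(t))$ is at least $\kappa^2$. Its operator therefore contracts the oscillation $\operatorname{osc}g=\max g-\min g$ by the factor
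$$\vartheta=1-\kappa^2\le\min(\theta,\,C_0\rho).$$
Let $\nu$ be its invariant law, and let $\Pi g=r\int(g/r)\,d\nu$. This is a positive rank-one projection with $L\Pi=\Pi L=\lambda\Pi$, and
$$\|L^kg-\lambda^k\Pi g\|_\infty\le(\lambda\vartheta)^k\operatorname{osc}(g/r). \tag{11}$$

Put $g_x(t)=K(mt,x)$, so that $\operatorname{osc}(g_x/r)\le Cm$. For $k\ge1$,
$$q_k(y,x;m)=m^k\int_0^1K(y,mt)\,(L^{k-1}g_x)(t)\,dt .$$
Accordingly, define
$$\alpha(y,x;m)=\lambda^{-1}\int_0^1K(y,mt)\,(\Pi g_x)(t)\,dt .$$
Then $c\le\alpha\le C$, which gives (3) for $k=0$. For $k\ge1$, (11) bounds the remainder by $Cm^2(\rho\vartheta)^{k-1}$. Since $\rho\vartheta\le\Psi(\rho)$ and $m^2\le C\Psi(\rho)$, this gives (3).

*Smoothness.* The map $m\mapsto L$ has $s$ continuous derivatives in operator norm, all bounded by $C$. By (11), the circle $|z-\lambda|=\lambda(1-\theta)/2$ separates the simple eigenvalue $\lambda$ from the rest of the spectrum, and $\|(z-L)^{-1}\|\le C$ on it. Hold this circle fixed locally in $m$ and differentiate the Riesz formula [18]
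$$\Pi=\frac1{2\pi i}\oint(z-L)^{-1}\,dz .$$
It follows that $\Pi$ and $\lambda=\operatorname{tr}(L\Pi)$ have $s$ continuous derivatives bounded by $C$. Hence $\alpha$ is regular.

*The derivative of $\rho$.* The function $T_k(m)=\int_0^mq_k(z,z;m)\,dz$ is the integral over $[0,m]^{k+1}$ of a cyclic product of $k+1$ factors $K$. By cyclic symmetry,
$$T_k'(m)=(k+1)\,q_k(m,m;m).$$
Also $\int_0^m\alpha(z,z;m)\,dz=m\lambda^{-1}\operatorname{tr}(L\Pi L)=\rho$, so (3) gives $T_k=\rho^{k+1}(1+O(\theta^k))$.

Thus $(k+1)^{-1}\log T_k$ converges to $\log\rho$, and its derivative converges to $\alpha(m,m;m)/\rho$, locally uniformly on $(0,1]$. Therefore $\rho'(m)=\alpha(m,m;m)$, which is regular. Finally, $\rho(0)=0$, and $\rho(1)=1$ because $K$ is a transition density. ∎

## Appendix II: construction of the filters

Write $\operatorname{sinc}z=\sin z/z$, and recall that $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$.

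*A peak function.* We first construct an entire function $\psi$, real on the real axis, such that

- $|\psi(w)|\le\exp[C(1+\sqrt{|w|})]$ for all $w$;
- $0\le\psi\le\psi(1)=1$ on $[0,\infty)$;
- $|\psi|\le1/e$ on the disc $|w|\le1-\delta$ and on $[1+\delta,\infty)$.

Let $\tau(w)=1-\operatorname{sinc}\sqrt w=w/6-w^2/120+\cdots$. This entire function is injective on the unit disc, where $|\tau'-1/6|<1/6$. It increases on $[0,\pi^2]$ and stays in $[1-1/\pi,\,1+1/\pi]$ afterwards. It therefore maps
$$\Omega=\{|w|\le1-\delta/3\}\cup[1+\delta/3,\infty)$$
into the compact set
$$V=\tau(\{|w|\le1-\delta/3\})\cup[\tau(1+\delta/3),\,2].$$
The first piece of $V$ is a closed Jordan region. By injectivity and symmetry under conjugation, its real points are images of real $w$, so they lie below $\tau(1)$. The two pieces and the point $\tau(1)$ are thus disjoint, and their union has connected complement.

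Runge's theorem states that a function holomorphic near such a compact set is a uniform limit of polynomials on it. It provides a polynomial $S$ with $S(\tau(1))=1$ and $|S|\le1/2$ on $V$. Let $S^*$ have the conjugate coefficients, and put $\psi_0=(SS^*)\circ\tau$. Then $\psi_0\ge0$ on the real axis, $\psi_0(1)=1$, and $|\psi_0|\le1/4$ on $\Omega$. Its maximum on $[0,\infty)$ is therefore attained at some $w_*$ with $|w_*-1|<\delta/3$. The function $\psi(w)=\psi_0(w_*w)/\psi_0(w_*)$ has the three required properties.

For large $R$ we also have $\psi(w)\ge1-C/R$ for real $w$ with $|w-1|\le1/R$. Powers of $\psi$ of order $R$ are thus at least $c$ on that interval.

*Proof of Lemma 4(a).* Take $\Phi(z)=\psi(z/b)^{\lceil R\rceil}$.

*Proof of Lemma 4(b).* Take
$$\Phi(z)=\psi(z)^{4d}\;\frac{\cos^2\!\big(d\sqrt{1-d^{-3/2}-z}\,\big)}{\cosh^2(d^{1/4})}.$$
The fraction is entire, has the required growth, and is at most $e^{3d}$ in modulus on the unit disc. So $\Phi$ is a $(d,1)$-filter. On $[0,1]\setminus U$, the fraction lies between $0$ and $4e^{-2d^{1/4}}$. On $U$, the cosine becomes a hyperbolic cosine whose argument increases to $d^{1/4}$. That argument is at least $d^{1/4}-1$ when $z\ge1-d^{-2}$. The stated bounds follow.

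*Proof of Lemma 4(c).* Put $R=u^{2/3}d$, $h=u/R$ and $t=(z-u)/h$. Then $R\ge d^{1/3}$ and $d^{-4/3}\le h\le1/d$. The function
$$\sigma(w)=\operatorname{sinc}\big(R(\sqrt w-1)\big)+\operatorname{sinc}\big(R(\sqrt w+1)\big)$$
is even in $\sqrt w$, hence entire. It satisfies $|\sigma(w)|\le2e^{R\sqrt{|w|}}$ everywhere and $|\sigma|\le2$ on $[0,\infty)$. For $z\in I_u$ we have $|\sigma(z/u)|\le C/(1+|t|)$, and $\sigma(z/u)\ge1/2$ when $|t|\le1$. Define
$$\omega(z)=\psi(z/u)^{\lceil(4s+6)R\rceil}\;\sigma(z/u)^{4s+4}\;\Big(\frac{1-z}{1-u+h}\Big)^{2s+2}.$$

On $I_u$, the last fraction lies between $0$ and $1+|t|$, and it is at least $1/2$ for $-1\le t\le-1/2$. Hence
$$0\le\omega\le C(1+|t|)^{-2s-2}\ \text{ on }I_u,\qquad \omega\ge c\ \text{ for }-1\le t\le-\tfrac12 . \tag{12}$$
If $I_u$ meets $U$, then $u\ge1/2$ and $h\ge c/d$. The fraction is then $O(d^{-1/2})$ on $U$, and so
$$\omega\le Cd^{-s-1}(1+|t|)^{-2s-2}\quad\text{on }I_u\cap U . \tag{13}$$

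We now correct the moments, as in local polynomial estimation [17]. By (12), the matrix with entries
$$h^{-1}\int_{I_u}\omega(z)^2\,t^{i+j}\,dz,\qquad 0\le i,j<s,$$
has all its eigenvalues between $c$ and $C$. There is therefore a real polynomial $Q$ of degree less than $s$, with bounded coefficients, such that $\chi=h^{-1}\omega\,Q(t)$ and $\Gamma=\omega\chi$ satisfy
$$\int_{I_u}\Gamma\,dz=1,\qquad \int_{I_u}\Gamma\,t^i\,dz=0\quad(1\le i<s).$$
By (12), $\int_{I_u}|\Gamma|\,|z-u|^s\,dz\le Ch^s$, so Taylor's formula gives (6). The three bounds on $\bar\omega$, $\bar\chi$ and $\bar\Gamma$ follow from (12) and (13).

It remains to check that these functions are filters. On the disc $|z|\le(1-\delta)u$ and on $[0,1]\setminus I_u$, the product of the powers of $\psi$ and $\sigma$ is at most $Ce^{-2R}$ in modulus. The remaining factors of $\omega$ and $\chi$ are polynomials in $z$ of bounded degree, with coefficients at most $d^C$. Since $R\ge d^{1/3}$, all three functions are at most $e^{-R}$ in modulus on these sets when $d$ is large. The growth condition follows from the growth bounds on $\psi$ and $\sigma$. ∎
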